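# Each Added Dimension Beyond Seven Shrinks the Convergence Region of Standard Particle Swarm Optimization 2011

Claude

*Autonomous unpublished manuscript*

***Abstract*—Experiments by Bonyadi and Michalewicz indicate that the convergence boundary of standard PSO 2011 (SPSO2011) moves with the dimension $d$ and nearly stops moving at about $d=10$. We ask whether it really stops, and which coefficients are safe in all dimensions. We consider a particle whose best positions no longer change, with inertia weight $0<|\omega|<1$, equal positive acceleration coefficients, the original sampler, and no bound handling. Its almost-sure growth rate is a Lyapunov exponent $\lambda_d$. We prove that, for $7\le d<d'$, the difference $\lambda_{d'}-\lambda_d$ lies between two positive multiples of $1/d-1/d'$. From dimension seven on, the convergence region therefore shrinks strictly with every added dimension. We identify the coefficients that give exponential convergence in every dimension $d\ge1$. They form a strictly larger set than the second-order stability region, which does not depend on $d$. As $\omega\to1$, we compute the ratio of the two boundaries for every $d$. It equals $2$ for $d=1$ and otherwise lies strictly between $1+1/d$ and $1+1/(d-1)$. Below dimension seven, we prove that the boundary decreases only for $\omega$ close to $1$.**

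***Index Terms*—Dimension, Lyapunov exponent, particle swarm optimization (PSO), stability analysis.**

## I. Introduction

Particle swarm optimization (PSO) [1] moves a population of points by a random second-order recursion. In the classical variants the coordinates are updated separately, so the stability of a particle is a one-dimensional question. Standard PSO 2011 (SPSO2011) [2] samples from a ball instead. This makes it rotation invariant, but it couples the coordinates.

Bonyadi and Michalewicz [3], [4] found by simulation that the convergence boundary of SPSO2011 depends on the dimension; further experiments appear in [5]. In [3] they plotted the largest convergent acceleration coefficient against $d$. They saw little change beyond $d=10$, suggested that coefficients tuned there should carry over to larger problems, and left a theoretical analysis open.

This raises a question that simulation cannot settle. *Does the boundary eventually freeze, fluctuate, or keep retreating, and where does it end?* To our knowledge, no earlier theorem compares the almost-sure stability of SPSO2011 in two different dimensions.

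We treat a particle with fixed best positions and inertia weight $0<|\omega|<1$, in the setting of Section II. Let $\lambda_d$ be its almost-sure exponential growth rate. The results are as follows.

1) For $d\ge7$, the increment $\lambda_{d+1}-\lambda_d$ is positive and of exact order $d^{-2}$ (Theorem 1). For each such $d$ and each $\omega$, some acceleration coefficients give convergence in dimension $d$ and divergence in every higher dimension (Corollary 1).
2) The effect of the dimension reverses at the second moment. For $d\ge7$ and a particle launched from its equilibrium at a fixed speed, moments of order $0<p<2$ increase with $d$, and moments of order $2<p\le4$ decrease (Theorem 1).
3) A pair of coefficients gives exponential convergence in all dimensions $d\ge1$ exactly when the exponent $\lambda_\infty$ of an explicit planar recursion is nonpositive. This condition is strictly weaker than second-order stability (Theorem 2 and Corollary 1).
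4) As $\omega\to1$, the boundary has an explicit asymptotic form in every dimension (Theorem 3). In this limit, the boundary for $d=10$ exceeds the largest acceleration that is safe in all dimensions by more than 10%.

The proof of the first result treats $d$ as a real parameter and differentiates with respect to it, one iteration at a time. The contribution of an iteration has no fixed sign. It becomes positive when it is paired with the contribution of its mirror image in time.

Section II fixes the model. Section III reviews earlier analyses and reduces the dynamics to a half-plane. Section IV compares dimensions, Section V treats large inertia, and Section VI states what remains open.

## II. Particle Swarm Optimization

A particle has a position $\vec x_t\in\mathbb R^d$, a personal best $\vec p$, and a neighborhood best $\vec l$. With the sampler of [2] (Algorithm 1 in [3]), SPSO2011 sets

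$$\vec x_{t+1}=\omega(\vec x_t-\vec x_{t-1})+\vec G_t+\|\vec G_t-\vec x_t\|\,U_t\theta_t .$$

Here $U_t$ is uniform on $[0,1]$, $\theta_t$ is uniform on the unit sphere, and all these variables are independent. As in the experiments of [3], both acceleration coefficients equal $\phi$ and positions are not confined. We take $\phi>0$.

The center is $\vec G_t=\vec x_t-c(\vec x_t-\vec x^{\,*})$, where

- $c=2\phi/3$ and $\vec x^{\,*}=(\vec p+\vec l)/2$ if $\vec l\ne\vec p$;
- $c=\phi/2$ and $\vec x^{\,*}=\vec p$ if $\vec l=\vec p$.

While the best positions stay fixed, $X_t=\vec x_t-\vec x^{\,*}$ satisfies

$$X_{t+1}=aX_t-\omega X_{t-1}+b_t\|X_t\|\theta_t,\qquad a=1+\omega-c,\quad b_t=cU_t. \tag{1}$$

Unless stated otherwise, $0<|\omega|<1$ and $c>0$. The *standard start* is $X_0=0$, $\|X_1\|=1$, which describes a particle launched from its equilibrium.

## III. Stability Analysis

Second-order stability concerns $E\|X_t\|^2$, whereas almost-sure stability concerns individual trajectories. In SPSO2011 only the latter depends on $d$.

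### A. Stability Analysis for Other Variants

For PSO with inertia weight and coordinatewise sampling, the second-order region is known exactly [6], also under assumptions much weaker than stagnation [7]. Herrmann, Erskine, and Joyce [8] described the almost-sure region by a Lyapunov exponent and evaluated it numerically for $d=1$. Products of random matrices are also used in [9]. Because the coordinates decouple, these analyses involve no comparison of dimensions. Borghi, Huang, and Kim [10] recently gave sufficient conditions for mean-square stability of a regularized PSO with isotropic Gaussian noise.

### B. Stability Analysis for SPSO2011

We use the following facts about independent matrices $M_t$ with a common, compactly supported law on $GL(n,\mathbb R)$. Suppose that no proper nonzero subspace is invariant under the support. Then, by [11]:

- $t^{-1}\log\|M_t\cdots M_1v\|$ tends almost surely to the same constant $\lambda$ for every $v\neq0$;
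- $\lambda=\int E\log\|M_1v\|\,\pi(dv)$ for every stationary law $\pi$ of the unit direction $v$;
- $\lambda$ is continuous at this law under weak convergence with supports in a fixed compact set.

Suppose in addition that $|\det M_1|=1$ and that no probability measure on projective space is invariant under the whole support. Then $\lambda>0$ [12], [13].

*Lemma 1:* Let $d\ge1$, $\omega\ne0$, and $c>0$. There is a continuous function $\lambda_d(\omega,c)$ such that, from every nonzero initial state,

$$t^{-1}\log\|(X_{t+1},X_t)\|\to\lambda_d(\omega,c)$$

almost surely and in mean. Moreover, $\lambda_d(1,c)>0$.

*Proof:* If $O$ is a Haar-distributed orthogonal matrix, then $OX$ has the law of $\|X\|\theta$. Hence (1) has the law of the recursion driven by

$$M(b,O)=\begin{pmatrix}aI+bO&-\omega I\\ I&0\end{pmatrix}.$$

An invariant subspace is preserved by $M_0=M(0,I)$ and by all maps $(x,y)\mapsto(Ox,0)$. If it is nonzero, it contains a vector with $x\neq0$, after one application of $M_0$ if necessary. It then contains $\mathbb R^d\times\{0\}$ and its image under $M_0$, so it is the whole space. This gives the limit and its continuity. Convergence in mean follows because the increments of the logarithm are bounded.

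For $\omega=1$ the determinants have modulus one. The matrix $M(c,I)M_0^{-1}$ is the shear $(x,y)\mapsto(x+cy,y)$. A projective probability measure invariant under it is carried by $\{y=0\}$, and $M_0$ maps that set off itself. Thus $\lambda_d(1,c)>0$. ■

*Definition 1:* The *convergence region* in dimension $d$ is $\{(\omega,c):\lambda_d(\omega,c)<0\}$. Its *upper boundary* is

$$c_d(\omega)=\sup\{c>0:\lambda_d(\omega,c)<0\}.$$

The exponent also governs the complete algorithm of [3]. There, a best position is replaced only after an improvement by more than a fixed $\epsilon_0>0$. For an objective that is bounded below, only finitely many replacements can occur. Apply Lemma 1, for each deterministic time, to the trajectory whose best positions are frozen at that time. It follows that, almost surely, each particle that does not end exactly at rest has growth rate $\lambda_d(\omega,c)$, with its final value of $c$.

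### C. Reduction to a Half-Plane

Rotation invariance reduces (1) to a planar chain in which $d$ is only a parameter. The extension to real $d$ follows Kingman's treatment of spherically symmetric random walks [14].

*Notation 1:* For real $n>1$, $\mu_n$ is the law on $[-1,1]$ with density proportional to $(1-\tau^2)^{(n-3)/2}$, and $E_n$ denotes expectation over $\tau\sim\mu_n$. The closed upper half of the complex plane is $\mathbb H$.

*Definition 2:* A *step* is a pair $(b,\eta)$ with $b>0$ and $\eta=\eta_1+i\eta_2$ in the closed unit disc. It sends $u\in\mathbb H$ to the point $z=T(u)\in\mathbb H$ given by

$$\operatorname{Re}z=a+\operatorname{Re}u+b\eta_1,\qquad (\operatorname{Im}z)^2=(\operatorname{Im}u+b\eta_2)^2+b^2(1-|\eta|^2).$$

Put $\iota(z)=(-\omega\operatorname{Re}z+i|\omega|\operatorname{Im}z)/|z|^2$. Independent steps $T_1,T_2,\dots$ define a *chain* by

$$u_1=0,\qquad z_k=T_k(u_k),\qquad u_{k+1}=\iota(z_k),\qquad \Pi_N=\prod_{k=1}^N|z_k|^2,\qquad \Pi_0=1.$$

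A chain may mix steps of the following types.

- *Type $d$:* $b$ is uniform on $[0,c]$ and independent of $\eta$. For integer $d$, $\eta$ consists of the first two coordinates of $\theta$, with $\eta_2=0$ if $d=1$. For real $d>3$, $\eta$ has density $\frac{d-2}{2\pi}(1-|\eta|^2)^{(d-4)/2}$. The two descriptions agree where both apply.
- *Type $\infty$:* $b$ is uniform on $[0,c]$ and $\eta=0$.
- *Type $*$:* $b^2=c^2/3$ and $\eta=0$.

To connect this with (1), let $u_k$ record the component of $-\omega X_{k-1}/\|X_k\|$ along $X_k$ and the length of its orthogonal part. Let $z_k$ record the same two quantities for $X_{k+1}/\|X_k\|$. Then $z_k=T_k(u_k)$ for a step of type $d$. The vector $X_k/\|X_{k+1}\|$ has length $1/|z_k|$ and makes the angle $\arg z_k$ with $X_{k+1}$, so $u_{k+1}=\iota(z_k)$. From the standard start we therefore have $\Pi_N=\|X_{N+1}\|^2$. Type $\infty$ describes kicks that are orthogonal to the current plane of motion.

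*Notation 2:* For $u,w\in\mathbb H$, write

$$x=a+\operatorname{Re}u+\operatorname{Re}w,\quad r=\operatorname{Im}u,\quad\rho=\operatorname{Im}w,\quad S=x^2+r^2+\rho^2.$$

*Lemma 2:* For fixed $(\omega,c)$, the following hold uniformly in $k$ and in the types of the steps.

1) The variables $|u_k|$ and $|z_k|$ are tight, every absolute moment of $\log|z_k|$ is bounded, and $E\log|z_k|\ge\log(c/2)-1$.
2) Let $u=u_k$, where $k\geq2$ and step $k-1$ is not of type $*$. Let $w=u'_j$ come from an independent chain. There is $C=C(\omega,c)$ such that $P(C^{-1}\le x^2+r^2\le S\le C)\ge1/2$.

*Proof:* Given $u_k$ and $\eta$, the quantity $|z_k|^2$ is a monic quadratic in $b$. When $b$ is uniform, this gives, for every interval $\mathcal I$,

$$P(|z_k|^2\in\mathcal I\mid u_k)\le2\sqrt{|\mathcal I|}/c. \tag{2}$$

For type $*$ we have $|z_k|^2\ge c^2/3$. Thus $P(|z_k|\le\varepsilon)\le2\varepsilon/c$ in all cases. Together with $|u_{k+1}|=|\omega|/|z_k|$ and $|z_k|\le|a|+c+|u_k|$, this proves 1).

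For 2), choose $C_1$ with $P(S>C_1\text{ or }|z_{k-1}|>C_1)\le1/4$. Note that $x^2+r^2\ge(|u|-|a+\operatorname{Re}w|)^2$. Given $w$, the conditions $|z_{k-1}|\le C_1$ and $x^2+r^2\le\varepsilon^2$ confine $|z_{k-1}|^2=\omega^2/|u|^2$ to an interval of length at most $4\varepsilon C_1^3/|\omega|$. By (2), this has probability at most $1/4$ for small $\varepsilon$. ■

Let $\Lambda_N(d)=\frac1{2N}E\log\Pi_N$, with all steps of type $d$. Since $\|(X_{N+1},X_N)\|^2=\Pi_N(1+|z_N|^{-2})$, Lemmas 1 and 2 give, for integer $d$,

$$\lambda_d=\lim_{N\to\infty}\Lambda_N(d)\ge\log(c/2)-1. \tag{3}$$

The next lemma cuts a trajectory at one iteration and represents its future by an independent chain running backward in time. It is an analogue of the classical splitting of a tridiagonal determinant into left and right continued fractions. Define

$$B(z,w;\zeta)=(\operatorname{Re}z+\operatorname{Re}w)^2+(\operatorname{Im}z)^2+(\operatorname{Im}w)^2+2\zeta\operatorname{Im}z\operatorname{Im}w .$$

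In Notation 2,

$$B(T(u),w;\zeta)=S+b^2+2b(x\eta_1+r\eta_2)+2\rho\,\zeta\operatorname{Im}T(u). \tag{4}$$

*Lemma 3:* Let $1\le k\le N$. Suppose that steps $k+1,\dots,N$ all have one type, which is a real $d>3$, or $\infty$, or $*$. Let primes denote an independent chain of that type. Take an independent $\zeta\sim\mu_{d-1}$ in the first case, and $\zeta=0$ in the other two. Conditionally on the first $k$ steps,

$$\Pi_N\overset{\text{law}}{=}\Pi_{k-1}\,\Pi'_{N-k}\,B(z_k,u'_{N-k+1};\zeta). \tag{5}$$

*Proof:* We first show that, for a step of the given type, the law of $B(T(u),w;\zeta)$ is symmetric in $u$ and $w$. For types $\infty$ and $*$, the variable equals $S+b^2$, which is symmetric.

For real $d>3$, take an independent $\xi\sim\mu_{d-2}$. The vectors

$$(\zeta,\sqrt{1-\zeta^2}\,\xi)\qquad\text{and}\qquad\Theta=(\eta_1,\eta_2,\sqrt{1-|\eta|^2}\,\xi)$$

have densities proportional to $(1-|\cdot|^2)^{(d-5)/2}$ on the unit balls of $\mathbb R^2$ and $\mathbb R^3$. Both are therefore rotation invariant. By invariance of the first, given the step, $\zeta\operatorname{Im}T(u)$ has the law of

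$$(r+b\eta_2)\zeta+b\sqrt{1-|\eta|^2}\sqrt{1-\zeta^2}\,\xi .$$

Substitution in (4) gives, conditionally on $(b,\eta)$,

$$B(T(u),w;\zeta)\overset{\text{law}}{=}|y|^2+b^2+2b\,y\cdot\Theta,\qquad y=(x,\ r+\rho\zeta,\ \rho\sqrt{1-\zeta^2}). \tag{6}$$

Given $\zeta$, the variable $y\cdot\Theta$ has the law of $|y|\tau$ with $\tau\sim\mu_d$. Since $|y|^2=S+2r\rho\zeta$, the symmetry follows.

Next, direct expansion gives

$$|z|^2B(z',\iota(z);\zeta)=|z|^2|z'|^2+\omega^2-2\omega\operatorname{Re}z\operatorname{Re}z'+2|\omega|\zeta\operatorname{Im}z\operatorname{Im}z', \tag{7}$$

which is symmetric in $z$ and $z'$.

We now use downward induction on $k$. For $k=N$, (5) holds because $u_1'=0$. Suppose that it holds for $k\ge2$ and that step $k$ also has the given type. Put $j=N-k+1$. By the first symmetry, we may replace $B(z_k,u'_j;\zeta)$ by $B(z'_j,u_k;\zeta)$. By (7),

$$|z_{k-1}|^2B(z'_j,u_k;\zeta)=|z'_j|^2B(z_{k-1},u'_{j+1};\zeta).$$

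This yields (5) for $k-1$. ■

## IV. Sensitivity to the Number of Dimensions

### A. Sensitivity Without Inertia

For $\omega=0$ the growth rate is $\frac12E\log(a^2+b^2+2ab\tau)$, where $\tau$ is one coordinate of $\theta$. It is nondecreasing in $d$, because the logarithm is concave and $\tau$ decreases in convex order. Related convexity methods give sharp moment comparisons for sums of independent spherical vectors in a fixed dimension [15].

With inertia, the dimension also changes the law of the angle and of the length ratio between successive positions. We have no formula for that law, so we prove an inequality that holds for all pairs of states.

### B. Sensitivity With Inertia

The logarithmic derivative in $d$ of the density of $\eta$ is

$$\psi(\eta)=\frac1{d-2}+\frac12\log(1-|\eta|^2),\qquad E\psi(\eta)=0.$$

Let $Q_\ell$ be the orthogonal polynomials of $\mu_d$, with $Q_\ell(1)=1$. Let $R_j(\chi)$ be the Jacobi polynomial $P_j^{((d-4)/2,\,0)}(2\chi-1)$, normalized by $R_j(1)=1$. Thus $R_1(\chi)=(d\chi-2)/(d-2)$. We write $(\cdot)_\ell$ for the rising factorial.

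From [16] we use the bound $|R_j|\le1$ on $[0,1]$ for $d\geq4$, the norms of the $Q_\ell$, and Rodrigues' formula:

$$E_dQ_\ell^2=\frac{\ell+d-2}{2\ell+d-2}\,\frac{\ell!}{(d-1)_\ell},\qquad E_d[gQ_\ell]=\frac{E_d[(1-\tau^2)^\ell g^{(\ell)}]}{2^\ell\left(\frac{d-1}2\right)_\ell}=\frac{E_{d+2\ell}[g^{(\ell)}]}{2^\ell\left(\frac d2\right)_\ell}. \tag{8}$$

For even $\ell\ge2$, (8) and a beta integral give

$$E_d[Q_\ell(\tau)\log(1\pm\tau)]=-\frac{(\ell-1)!}{(d-1)_\ell}. \tag{9}$$

We also use the product formula of Dijksma and Koornwinder [17]. For real $d>3$ and $\chi\in[0,1]$, it reads

$$E\big[Q_{2j}(\sqrt\chi\,\Theta_1+\sqrt{1-\chi}\,\Theta_3)\,\big|\,|\eta|\big]=R_j(\chi)\,E\big[Q_{2j}(\eta_1)\,\big|\,|\eta|\big]. \tag{10}$$

*Lemma 4:* Let $d\ge7$ be real, let $0\le\gamma\le2$, and let $f''(s)=-s^{\gamma-2}$ on $(0,\infty)$. Fix $b>0$ and define

$$J(u,w)=E\big[f\big(B(T(u),w;\zeta)\big)\,\psi(\eta)\big],$$

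where $\eta$ is of type $d$ and $\zeta\sim\mu_{d-1}$ is independent of it. For all $u,w\in\mathbb H$,

$$J(u,w)+J(w,u)\ge\frac{b^2S}{50\,d^2}\,(\sqrt S+b)^{2\gamma-4}. \tag{11}$$

If $f=\log$, then also $J(u,w)\le d^{-2}$.

*Proof:* If $S=0$, then $J=0$. Assume $S>0$, so that $y\ne0$ almost surely in (6).

*Step 1: Expansion.* Condition on $\zeta$ in the right side of (6), and put

$$g(\tau)=f(|y|^2+b^2+2b|y|\tau),\qquad \chi=1-\frac{\rho^2(1-\zeta^2)}{|y|^2}.$$

After a rotation of $\eta$, the argument $\tau=y\cdot\Theta/|y|$ equals $\sqrt\chi\,\Theta_1+\sqrt{1-\chi}\,\Theta_3$, and it has law $\mu_d$. Both $g(\tau)$ and $\psi(\eta)$ are square integrable. We may therefore expand $g$ in the $Q_\ell$ and integrate against $\psi$ term by term.

The constant term vanishes because $E\psi=0$. The odd terms vanish by the symmetry $\Theta\mapsto-\Theta$. Since $(1-|\eta|^2)/(1-\eta_1^2)$ is independent of $\eta_1$, for $\ell\ge1$ we have

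$$E[Q_\ell(\eta_1)\psi(\eta)]=\tfrac12E_d[Q_\ell(\tau)\log(1-\tau^2)].$$

Equations (8)–(10) now give

$$J(u,w)=E_\zeta\sum_{\ell=2,4,\dots}\nu_\ell\,\beta_\ell\,R_{\ell/2}(\chi),\qquad \nu_\ell=\frac1\ell+\frac1{\ell+d-2},\quad\beta_\ell=-E_d[gQ_\ell]. \tag{12}$$

*Step 2: The first term dominates.* Let $\kappa=2b|y|/(|y|^2+b^2)\in(0,1]$. By (8), for even $\ell\ge2$,

$$\beta_\ell=\frac{(2-\gamma)_{\ell-2}\,(|y|^2+b^2)^\gamma}{2^\ell\left(\frac{d-1}2\right)_\ell}\;E_d\left[\left(\frac{\kappa(1-\tau^2)}{1+\kappa\tau}\right)^{\ell}(1+\kappa\tau)^\gamma\right]\ge0. \tag{13}$$

The boundary terms in Rodrigues' formula vanish even when $\kappa=1$.

Up to a factor depending only on $\ell$ and $d$, the ratio $\beta_\ell/\beta_2$ equals $(2-\gamma)_{\ell-2}$ times the mean of $\big(\kappa(1-\tau^2)/(1+\kappa\tau)\big)^{\ell-2}$ under the law proportional to

$$(1-\tau^2)^2(1+\kappa\tau)^{\gamma-2}\,\mu_d(d\tau).$$

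This ratio is largest at $(\kappa,\gamma)=(1,0)$, for three reasons.

- The factor $(2-\gamma)_{\ell-2}$ is largest at $\gamma=0$.
- We have $\kappa(1-\tau^2)/(1+\kappa\tau)\le1-\tau$, with equality at $\kappa=1$, and $1-\tau$ is decreasing.
- The density of the displayed law relative to its version at $(1,0)$ is proportional to $\big(\frac{1+\tau}{1+\kappa\tau}\big)^2(1+\kappa\tau)^\gamma$, which is nondecreasing.

The value at $(1,0)$ is given by (9). Hence

$$\frac{\beta_\ell}{\beta_2}\le\frac{(\ell-1)!}{(d+1)_{\ell-2}}\le\frac{7!}{(\ell)_6}.$$

Using $\nu_\ell\le\nu_2$ and a telescoping sum, we get

$$\sum_{\ell=4,6,\dots}\frac{\nu_\ell\beta_\ell}{\nu_2\beta_2}\le\frac1{12}+\frac12\sum_{\ell\ge5}\frac{7!}{(\ell)_6}=\frac1{12}+\frac1{30}=\frac7{60}. \tag{14}$$

For $f=\log$, (13), the second observation above, and (9) give $\beta_2\le1/(d(d-1))$. Therefore

$$J(u,w)\le\frac{67}{60}\cdot\frac{d+2}{2d^2(d-1)}\le\frac1{d^2}.$$

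*Step 3: The size of the first term.* By (8),

$$\nu_2\beta_2=\frac{2b^2}{d^2}\,|y|^2\,m(|y|^2),\qquad m(q)=E_{d+4}\,(q+b^2+2b\sqrt q\,\tau)^{\gamma-2}.$$

We claim that $q^2m(q)$ is nondecreasing. Put $h=2-\gamma$; the case $h=0$ is trivial. We have $q^2m(q)=q^\gamma F(b/\sqrt q)$, where

$$F(\varepsilon)=E_{d+4}(1+\varepsilon^2+2\varepsilon\tau)^{-h}.$$

It suffices to show that $F$ is nonincreasing. For $\varepsilon\ge1$ this holds pointwise in $\tau$. For $\varepsilon\le1$, the standard hypergeometric evaluation of this spherical mean and Euler's integral give

$$F(\varepsilon)={}_2F_1\!\left(h,\,h-\tfrac d2-1;\,\tfrac d2+2;\,\varepsilon^2\right)\ \propto\ \int_0^1s^{h-1}\big[(1-s)(1-\varepsilon^2s)\big]^{d/2+1-h}ds,$$

which is decreasing.

*Step 4: Symmetrization.* By (12), (14), and $d/(d-2)\le7/5$,

$$J(u,w)\ge\frac{2b^2}{d^2}\,E_\zeta\Big[m(|y|^2)\Big(\tfrac{53}{60}|y|^2-\tfrac75\rho^2(1-\zeta^2)\Big)\Big].$$

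The same bound holds for $J(w,u)$ with $r^2$ in place of $\rho^2$. Write $|y|^2=Sv$, where $v=1+\kappa_0\zeta$ and $\kappa_0=2r\rho/S\le1$. Then

$$(r^2+\rho^2)(1-\zeta^2)\le S(1-\kappa_0^2\zeta^2)=Sv(2-v).$$

Adding the two bounds gives

$$J(u,w)+J(w,u)\ge\frac{14b^2S}{5d^2}\,E\Big[v^2m(Sv)\Big(1-\frac{v_0}v\Big)\Big],\qquad v_0=\frac{31}{42}.$$

By Step 3, the quantities $v^2m(Sv)-v_0^2m(Sv_0)$ and $1-v_0/v$ never have opposite signs. The expectation is thus at least $v_0^2m(Sv_0)(1-v_0E[1/v])$. By the symmetry of $\zeta$,

$$E\frac1v=E\frac1{1-\kappa_0^2\zeta^2}\le E\frac1{1-\zeta^2}=\frac{d-3}{d-4}\le\frac43,$$

so $1-v_0E[1/v]\ge1/63$. Finally, $m(Sv_0)\ge(\sqrt S+b)^{2\gamma-4}$ and $14v_0^2/(5\cdot63)>1/50$. This proves (11). ■

The symmetrization cannot be omitted. For $\gamma=2$, (12) reduces to

$$J(u,w)=\frac{2b^2}{d^2}\Big(x^2+r^2-\frac{\rho^2}{d-1}\Big),$$

which takes both signs. Time reversal supplies the missing term $J(w,u)$.

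*Theorem 1:* Let $0<|\omega|<1$ and $c>0$.

1) The limit $\lambda_\infty=\lim_N\Lambda_N(\infty)$ exists and is continuous in $(\omega,c)$. There is $K=K(\omega,c)>0$ such that, for all dimensions $7\le d<d'\le\infty$,

$$K\Big(\frac1d-\frac1{d'}\Big)\le\lambda_{d'}-\lambda_d\le\frac12\Big(\frac1d-\frac1{d'}\Big). \tag{15}$$

2) From the standard start, for each $t\ge3$, the moment $E\|X_t\|^p$ is strictly increasing in $d\ge7$ if $0<p<2$. It is strictly decreasing in $d\geq7$ if $2<p\le4$.

*Proof:* Take either $f=\log$ with $\gamma=0$, or $f(s)=s^\gamma/(\gamma(1-\gamma))$ with $\gamma=p/2$. Let all steps have real type $d\ge7$, and let $\psi_k$ be the value of $\psi$ at step $k$.

The variable $\Pi_N$ is bounded, because $|z_k|\le|a|+c+|\omega|/|z_{k-1}|$. Its logarithm is integrable for every type by Lemma 2. The density of $\eta$ and its derivative in $d$ are dominated, locally in $d$, by a multiple of the density of type $6$. We may therefore differentiate under the expectation. By Lemma 3,

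$$\partial_d\,Ef(\Pi_N)=\sum_{k=1}^NE[f(\Pi_N)\psi_k]=\sum_{k=1}^NE\big[(\Pi_{k-1}\Pi'_{N-k})^\gamma\,J(u_k,u'_{N-k+1})\big].$$

Here $J$ is evaluated at an independent uniform $b$. For $f=\log$, the term $\log(\Pi_{k-1}\Pi'_{N-k})$ drops out because $E\psi_k=0$.

The two chains are independent and have the same law. Exchange them and replace $k$ by $N+1-k$. This preserves the weights and swaps the arguments of $J$. Consequently,

$$\partial_d\,Ef(\Pi_N)=\frac12\sum_{k=1}^NE\Big[(\Pi_{k-1}\Pi'_{N-k})^\gamma\big(J(u_k,u'_{N-k+1})+J(u'_{N-k+1},u_k)\big)\Big].$$

By Lemma 4, every summand is nonnegative. By Lemma 2, those with $k\ge2$ are positive. This proves 2), since $\gamma(1-\gamma)$ changes sign at $p=2$.

For $f=\log$, the same two lemmas give a constant $K>0$, independent of $N$ and $d$, such that

$$\frac{N-1}N\,\frac K{d^2}\le\partial_d\Lambda_N(d)\le\frac1{2d^2}. \tag{16}$$

As $d\to\infty$, $\eta$ tends to $0$ in probability. The uniform moment bounds of Lemma 2 then give $\Lambda_N(d)\to\Lambda_N(\infty)$. Integrating (16) shows that $0\le\Lambda_N(\infty)-\Lambda_N(d)\le1/(2d)$ for all $N$. By (3), $\Lambda_N(\infty)$ converges, and its limit is a uniform limit of the continuous functions $\lambda_d$. Integrating (16) from $d$ to $d'$ and letting $N\to\infty$ gives (15). ■

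### C. Coefficients That Are Safe in Every Dimension

We first record the second-order boundary, which is a routine calculation in the manner of [6]. Let $h_0=0$, $h_1=1$, and $h_{k+1}=ah_k-\omega h_{k-1}$. The noise terms in (1) are orthogonal, so from the standard start

$$E\|X_N\|^2=h_N^2+\frac{c^2}3\sum_{k=1}^{N-1}h_{N-k}^2\,E\|X_k\|^2. \tag{17}$$

This renewal equation does not contain $d$. For $c<2(1+\omega)$ its kernel has total mass

$$\frac{c^2}3\sum_kh_k^2=\frac{c(1+\omega)}{3(1-\omega)(2+2\omega-c)},$$

and otherwise the mass is infinite. Hence $E\|X_N\|^2\to0$ exactly when

$$c<\bar c(\omega):=\frac{3(1-\omega^2)}{2-\omega},$$

and $E\|X_N\|^2$ is bounded at $c=\bar c(\omega)$. In particular, the dependence on $d$ observed in [3] is not a property of the second-order stability region.

Put $\bar\lambda=\limsup_N\frac1{2N}\log E\|X_N\|^2$.

*Theorem 2:* For $0<|\omega|<1$, $c>0$, and every dimension $d\ge1$, we have $\lambda_d<\lambda_\infty<\bar\lambda$.

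*Proof:* We use the inequality $\log(1+Z)\le Z-Z^2/6$ for $-1<Z\le2$.

Start with $N$ steps of type $d$, and change them to type $\infty$ one at a time, from last to first. By (4) and Lemma 3 with $\zeta=0$, the change at step $k$ increases $E\log\Pi_N$ by $-E\log(1+Z)$, where

$$Z=\frac{2b(x\eta_1+r\eta_2)}{S+b^2},\qquad |Z|\le1,\qquad EZ=0.$$

The increase is at least

$$\frac{EZ^2}6=\frac{2}{3d}\,E\frac{b^2(x^2+r^2)}{(S+b^2)^2}.$$

This identity also holds for $d=1$, where $r=0$. By Lemma 2, the right side has a positive lower bound that is uniform in $N$ and $k\ge2$. Thus $\lambda_d<\lambda_\infty$.

Next change type $\infty$ to type $*$ in the same order. Now $Z=(b^2-c^2/3)/(S+c^2/3)$, which is centered and lies in $(-1,2]$. Tightness of $S$ again gives a uniformly positive increase.

Neither kind of change alters $E\Pi_N$, because (4) with $\zeta=0$ is affine in $b^2$ and $b\eta$. The deterministic value of $\Pi_N$ for type $*$ is therefore $E\|X_{N+1}\|^2$. Hence $\lambda_\infty<\bar\lambda$. ■

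*Corollary 1:* Fix $0<|\omega|<1$, and let $c_\infty(\omega)=\max\{c>0:\lambda_\infty(\omega,c)\le0\}$.

1) The pair $(\omega,c)$ lies in the convergence region of every dimension if and only if $\lambda_\infty(\omega,c)\le0$.
2) We have $c_d>c_\infty>\bar c$ for all $d\ge1$. Moreover, $c_7>c_8>c_9>\cdots$ and $c_d\to c_\infty$.
3) For each $d\ge7$ there is an open interval of values of $c$ with the following property. From any nonzero state, the particle almost surely converges exponentially in dimension $d$ and diverges exponentially in every higher dimension.

*Proof:* Part 1) follows from Theorem 2 and $\lambda_d\to\lambda_\infty$.

All the exponents are continuous in $c$. They are negative for $c\le\bar c$ by Theorem 2, and positive for $c\ge6$ by (3). So $c_d$ and $c_\infty$ are well defined, $c_\infty>\bar c$, and $\lambda_d(\omega,c_d)=0$. Theorem 2 gives $\lambda_d(\omega,c_\infty)<0$, and hence $c_d>c_\infty$.

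For $d\ge7$, (15) shows that $\lambda_{d+1}>0$ on $[c_d,\infty)$, and hence also on a neighborhood of $c_d$. This proves $c_{d+1}<c_d$. That neighborhood contains an open interval on which $\lambda_d<0$, which together with (15) proves 3). Finally, uniform convergence gives $\lambda_\infty(\omega,\lim c_d)=0$, so $\lim c_d=c_\infty$. ■

## V. Convergence Boundaries for Large Inertia

Near $\omega=1$ and $c=0$, the particle is a weakly perturbed oscillator. For $d=1$, the expansion of its exponent is classical [18], [19]. We use the same averaging idea. For $d\ge2$ the orbit is an ellipse whose shape changes randomly, and the law of this shape must also be found.

*Notation 3:* Let $\bar L_1=0$. For $d\ge2$, let $\bar L_d$ be the mean of the probability density $q_d(L)\propto L^{(d-3)/2}(3-L)^{-d/2}$ on $[0,1]$. Put

$$\Gamma_d=\frac{2d}{2d-1-\bar L_d}.$$

For example, $\Gamma_1=2$, $\Gamma_2\approx1.521$, and $\Gamma_3=3\sqrt6-6\approx1.348$.

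*Lemma 5:* Fix $d\ge1$. As $c\to0$ with $0\le1-\omega\le c$,

$$\lambda_d(\omega,c)=\frac12\log\omega+\frac c{12\,\Gamma_d}+o(c).$$

*Proof:* Define $\alpha\in(0,\pi)$ by $2\cos\alpha=a/\sqrt\omega$, and let $\delta=c/(\sqrt\omega\sin\alpha)$. Then $\alpha\sim\delta\sim\sqrt c$. Put

$$Y_t=\omega^{-t/2}X_t,\qquad W_t=\frac{Y_t\cos\alpha-Y_{t-1}}{\sin\alpha}.$$

One iteration of (1) adds $\delta U\|Y\|\theta$ to $W$ and then applies the rotation

$$(Y,W)\mapsto(Y\cos\alpha+W\sin\alpha,\ -Y\sin\alpha+W\cos\alpha).$$

The exponent of this recursion is $\lambda_d-\frac12\log\omega$. At unit vectors, the kick changes the expectation of a smooth function $\Phi$ by

$$\frac{\delta^2}{3d}\mathcal D\Phi+O(\delta^3),\qquad\mathcal D=\tfrac12\|Y\|^2\Delta_W .$$

Let $\pi$ be a stationary law of the direction of $(Y,W)$, and let $\pi_0$ be any weak limit of such laws as $c\to0$. Apply stationarity to a smooth $\Phi$ that is homogeneous of degree zero. Since $\delta^2=o(\alpha)$, division by $\alpha$ shows that $\pi_0$ is invariant under all the rotations above. If $\Phi$ is itself invariant under them, division by $\delta^2$ gives

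$$\int\mathcal D\Phi\,d\pi_0=0. \tag{18}$$

The shape of the orbit is measured by the rotation-invariant quantity

$$L=\frac{4\big(\|Y\|^2\|W\|^2-(Y\cdot W)^2\big)}{(\|Y\|^2+\|W\|^2)^2}\in[0,1].$$

On the unit sphere, with $A=\|Y\|^2$, differentiation gives

$$\|\nabla_WL\|^2=16AL(1-L),\qquad\Delta_WL=8(d-1)A+(8-4d)L-24AL,$$

$$\Delta_W\log\|(Y,W)\|=d-2(1-A).$$

Along a rotation orbit, $A=\frac12(1+\sqrt{1-L}\cos s)$ with a uniformly advancing phase $s$. The orbit averages of $A$ and $A^2$ are thus $1/2$ and $(3-L)/8$. Along the chosen subsequence, the integral formula for the exponent yields

$$\lambda_d-\frac12\log\omega=\frac c{3d}\int\Big(\frac d4-\frac{1+L}8\Big)d\pi_0+o(c). \tag{19}$$

It remains to show that $\int L\,d\pi_0=\bar L_d$. For $d=1$, $L$ vanishes identically. For $d\ge2$, put

$$D(L)=L(1-L)(3-L),\qquad V(L)=3(d-1)-(3d+4)L+3L^2.$$

Direct differentiation shows that $(Dq_d)'=\frac12Vq_d$. By the formulas above, the orbit average of $\mathcal D[\varphi(L)]$ is

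$$D\varphi''+\tfrac12V\varphi'=\frac{(Dq_d\varphi')'}{q_d}.$$

Choose $\varphi$ with

$$\varphi'(L)=\frac1{D(L)q_d(L)}\int_0^L(s-\bar L_d)\,q_d(s)\,ds .$$

This function is analytic on $[0,1]$. Indeed, the factor $L^{(d-1)/2}$ cancels at $0$, and the numerator vanishes at the simple zero $L=1$ of the denominator. For this $\varphi$ the orbit average equals $L-\bar L_d$, so (18) gives $\int L\,d\pi_0=\bar L_d$. This value is the same for every subsequence, and (19) proves the lemma. ■

*Theorem 3:* For every $d\ge1$,

$$\lim_{\omega\uparrow1}\frac{c_d(\omega)}{\bar c(\omega)}=\lim_{\omega\uparrow1}\frac{c_d(\omega)}{c_\infty(\omega)}=\Gamma_d .$$

For $d\ge2$,

$$1+\frac1d<\Gamma_d<1+\frac1{d-1}. \tag{20}$$

Consequently, there is $\omega_0<1$ such that $c_1(\omega)>c_2(\omega)>c_3(\omega)>\cdots$ for all $\omega\in(\omega_0,1)$.

*Proof:* We know that $\bar c<c_d<6$ and $\lambda_d(\omega,c_d)=0$. Since $\lambda_d$ is continuous and $\lambda_d(1,c)>0$ for all $c>0$, it follows that $c_d\to0$ as $\omega\uparrow1$. Also $\bar c\sim6(1-\omega)$, so Lemma 5 applies at $c=c_d$. It gives $c_d\sim6\Gamma_d(1-\omega)$, which is the first limit.

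For $d\ge2$, the function $Dq_d$ vanishes at both endpoints, so $\int Vq_d=0$. Strict convexity of $V$ gives $V(\bar L_d)<0$. At $L_0=(d-1)/(d+1)$ we have $V(L_0)=L_0(3L_0-1)\ge0$. Since $V$ decreases on $[0,1]$, we obtain $L_0<\bar L_d<1$, which is (20).

The inequalities $\bar c<c_\infty<c_d$ hold for all $d$, and $\Gamma_d\to1$. Hence $c_\infty/\bar c\to1$, which gives the second limit.

By (20) and $\Gamma_1=2$, the sequence $\Gamma_d$ is strictly decreasing. Thus $c_1>\dots>c_7$ for $\omega$ near $1$, and Corollary 1 supplies the remaining inequalities. ■

## VI. Conclusion

The convergence boundary of SPSO2011 never freezes. For every inertia weight $0<|\omega|<1$, it retreats with each dimension added beyond seven. Its limit is determined by a planar recursion and lies strictly above the second-order boundary.

These results quantify the suggestion in [3] to tune at $d=10$. Passing from $d=10$ to any higher dimension raises the exponent by at most $1/20$, so coefficients with $\lambda_{10}\le-1/20$ are safe in every dimension. Coefficients sufficiently close to the ten-dimensional upper boundary already fail at $d=11$. As $\omega\to1$, that boundary overshoots the all-dimensions boundary by a factor between $11/10$ and $10/9$.

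We have not proved $\lambda_d<\lambda_{d+1}$ for $d\le6$ and general coefficients, although we expect it to hold. Sharper constants in Lemma 4 would not settle all these cases. For $d>4$, $f=\log$, $x=0$, and $r=\rho>0$, expansion (12) gives

$$\lim_{b\to0}\frac{J(u,w)+J(w,u)}{b^2}=\frac{2(d-6)}{d^2(d-4)S},$$

which is negative for $4<d<6$. Extending this method to the lowest dimensions would therefore require information about the distribution of the states.

## References

[1] J. Kennedy and R. Eberhart, "Particle swarm optimization," in *Proc. IEEE Int. Conf. Neural Netw.*, vol. 4, 1995, pp. 1942–1948.

[2] M. Clerc, "Standard particle swarm optimisation from 2006 to 2011," HAL report hal-00764996.

[3] M. R. Bonyadi and Z. Michalewicz, "Analysis of stability, local convergence, and transformation sensitivity of a variant of the particle swarm optimization algorithm," *IEEE Trans. Evol. Comput.*, vol. 20, no. 3, pp. 370–385, 2016.

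[4] M. R. Bonyadi and Z. Michalewicz, "SPSO 2011: Analysis of stability; local convergence; and rotation sensitivity," in *Proc. Conf. Genet. Evol. Comput.*, 2014, pp. 9–16.

[5] C. W. Cleghorn and A. P. Engelbrecht, "Particle swarm variants: Standardized convergence analysis," *Swarm Intell.*, vol. 9, pp. 177–203, 2015.

[6] R. Poli, "Mean and variance of the sampling distribution of particle swarm optimizers during stagnation," *IEEE Trans. Evol. Comput.*, vol. 13, no. 4, pp. 712–721, 2009.

[7] C. W. Cleghorn and A. P. Engelbrecht, "Particle swarm stability: A theoretical extension using the non-stagnate distribution assumption," *Swarm Intell.*, vol. 12, pp. 1–22, 2018.

[8] J. M. Herrmann, A. Erskine, and T. Joyce, "Critical parameters in particle swarm optimisation," arXiv:1511.06248, 2015.

[9] V. Bruned, A. Mas, and S. Wlodarczyk, "Weak convergence of particle swarm optimization," arXiv:1811.04924, 2018.

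[10] G. Borghi, H. Huang, and D. Kim, "Long-time stability and convergence of particle swarm optimization," arXiv:2607.24696, 2026.

[11] H. Furstenberg and Y. Kifer, "Random matrix products and measures on projective spaces," *Israel J. Math.*, vol. 46, pp. 12–32, 1983.

[12] H. Furstenberg, "Noncommuting random products," *Trans. Amer. Math. Soc.*, vol. 108, pp. 377–428, 1963.

[13] F. Ledrappier, "Positivity of the exponent for stationary sequences of matrices," in *Lyapunov Exponents* (Lecture Notes in Math. 1186). Berlin, Germany: Springer, 1986, pp. 56–73.

[14] J. F. C. Kingman, "Random walks with spherical symmetry," *Acta Math.*, vol. 109, pp. 11–53, 1963.

[15] A. Baernstein II and R. C. Culverhouse, "Majorization of sequences, sharp vector Khinchin inequalities, and bisubharmonic functions," *Studia Math.*, vol. 152, pp. 231–248, 2002.

[16] G. Szegő, *Orthogonal Polynomials*, 4th ed. Providence, RI, USA: Amer. Math. Soc., 1975.

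[17] A. Dijksma and T. H. Koornwinder, "Spherical harmonics and the product of two Jacobi polynomials," *Indag. Math.*, vol. 33, pp. 191–196, 1971.

[18] L. Arnold, G. Papanicolaou, and V. Wihstutz, "Asymptotic analysis of the Lyapunov exponent and rotation number of the random oscillator and applications," *SIAM J. Appl. Math.*, vol. 46, pp. 427–450, 1986.

[19] L. Pastur and A. Figotin, *Spectra of Random and Almost-Periodic Operators*. Berlin, Germany: Springer, 1992.
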